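# A Scalar Proof of Convergence for Stationary and Non-Stationary Subgraph Perturbation Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Kosut, and Willsky showed that a convergent linear solver based on a graphical splitting becomes, when suitable noise is added, a sampler for a Gaussian Markov random field with the same convergence rate. We give a short, self-contained proof. One change of variables separates the sampler into scalar recursions, and the identity $(1+k)^2-k^2=1+2k$ then yields the validity of the noise, the correctness of the limit, and both rates. The same computation proves their theorem on non-stationary splittings and doubles the exponent in its covariance bound. We also show that the original rate formula has exceptions when read as a statement about ratios of successive errors, and we determine for which splittings that reading is valid.**

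***Index Terms*—Convergence rate, Gaussian Markov random fields, graphical splittings, simultaneous diagonalization.**

## I. Introduction

A Gaussian Markov random field (GMRF) is a Gaussian distribution whose information matrix has the sparsity pattern of a graph. For large graphs, factoring this matrix can be too costly, so samples are often drawn iteratively. Many such samplers are linear solvers driven by noise, a connection developed in [2], [3] and surveyed in [4].

The subgraph perturbation sampler of Liu, Kosut, and Willsky [1] adds noise to the embedded subgraph solver of [5]. Their main theorem [1, Theorem 3] says that if the solver converges, then the sampler is well defined and converges to the target at the solver's rate. The proof uses a two-part argument for the validity of the noise, a Kronecker product form of the covariance recursion, and a matrix lemma that identifies the fixed point. Their extension to time-varying splittings [1, Theorem 6] takes three more lemmas.

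Fox and Parker [6, Theorem 2 and Corollary 3] treat general splittings, assuming that noise with the required covariance exists. The shortest proof of the main theorem that we can assemble from the literature follows their approach and has three separate ingredients. A converse of the Householder–John (P-regular splitting) theorem shows that the noise exists [7], [1, Proposition 1]. A Lyapunov matrix identity shows that the target is invariant. The spectral radius formula for powers of a non-symmetric matrix gives the rates. Time-varying splittings need a fourth ingredient, contraction in a common norm.

In this paper we replace all four with one diagonalization and one scalar identity. We choose coordinates in which the target is standard Gaussian and the splitting is diagonal. In these coordinates, every entry of the mean error and of the covariance error is a geometric sequence. The proof uses only the spectral theorem for symmetric matrices and basic properties of Gaussian vectors. Unlike [6], it requires a symmetric splitting, which is the setting of [1].

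The tools are not new. Symmetrizing an iteration with a square root of the system matrix is classical for linear solvers [8], and it appears in the proof of [1, Proposition 1]. The closest work on samplers is that of Norton and Fox [9]. They diagonalize autoregressive proposals whose splitting matrices are functions of the information matrix [9, Lemma 3.2]. They also reduce preconditioned Langevin proposals to that case [9, Lemma 5.4], and the Crank–Nicolson member of this family is a reparametrization of the iteration studied here. A matrix form of our identity (6) appears in [9, Corollary 2.2], where convergence is assumed. They use these reductions to compute acceptance rates and jump sizes, and refer to Fox and Parker for convergence. Our contribution is to diagonalize at the outset and obtain both convergence theorems of [1] from that step.

Section II fixes the setting. Section III proves the main theorem, Section IV treats non-stationary splittings, and Section V concludes.

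## II. Background

### A. Gaussian Markov Random Fields and Graphical Splittings

The target has information matrix $J\succ0$ and potential vector $\mathbf h$. Its mean is $\boldsymbol\mu=J^{-1}\mathbf h$ and its covariance is $\Sigma=J^{-1}$. A *graphical splitting* is a decomposition

$$J=J_T-K$$

with $J_T$ and $K$ symmetric and $J_T$ non-singular. In applications $J_T$ is supported on a tractable subgraph, but sparsity plays no part in the proofs. We write $\rho$ for the spectral radius of $J_T^{-1}K$.

**Algorithm 1: Subgraph Perturbation Sampling [1]**

1) Draw $\mathbf x^{(0)}$ from a Gaussian distribution, called the *start*.
2) For $t=0,1,\dots$, draw $\mathbf e^{(t+1)}\sim\mathcal N(0,J_T+K)$ independently of the past, and solve

$$J_T\,\mathbf x^{(t+1)}=K\mathbf x^{(t)}+\mathbf h+\mathbf e^{(t+1)}.\tag{1}$$

The sampler is defined only when $J_T+K\succeq0$. It is *stationary* if one splitting is used throughout, and *non-stationary* if the splitting depends on $t$.

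### B. Sampling and Its Convergence

Each $\mathbf x^{(t)}$ is Gaussian, say with mean $\boldsymbol\mu^{(t)}$ and covariance $\Sigma^{(t)}$. Convergence in distribution to the target therefore amounts to $\boldsymbol\mu^{(t)}\to\boldsymbol\mu$ and $\Sigma^{(t)}\to\Sigma$. We say that the sampler *converges* if it is defined and this holds for every start.

With $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm, the asymptotic rates are

$$r_{\boldsymbol\mu}=-\ln\limsup_{t\to\infty}\|\boldsymbol\mu^{(t)}-\boldsymbol\mu\|^{1/t},\qquad r_\Sigma=-\tfrac12\ln\limsup_{t\to\infty}\|\Sigma^{(t)}-\Sigma\|_F^{1/t},\tag{2}$$

where $-\ln0=\infty$. These are the usual rates for linear iterations, and they are the ones that the spectral radius argument in [1] controls. The definitions printed in [1] use ratios of successive errors instead:

$$\tau_{\boldsymbol\mu}=-\ln\limsup_{t\to\infty}\frac{\|\boldsymbol\mu^{(t+1)}-\boldsymbol\mu\|}{\|\boldsymbol\mu^{(t)}-\boldsymbol\mu\|},\qquad \tau_\Sigma=-\tfrac12\ln\limsup_{t\to\infty}\frac{\|\Sigma^{(t+1)}-\Sigma\|_F}{\|\Sigma^{(t)}-\Sigma\|_F}.\tag{3}$$

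The two notions can differ, and we treat both.

## III. Convergence With Stationary Graphical Splittings

We first diagonalize the splitting, then prove the main theorem, and finally turn to the ratios in (3).

### A. Diagonal Form

By the spectral theorem, $J^{-1/2}KJ^{-1/2}=Q\operatorname{diag}(k_i)Q^T$ with $Q$ orthogonal. Put $V=J^{-1/2}Q$. Then $VV^T=\Sigma$ and $V^TJV=I$, and

$$V^TKV=\operatorname{diag}(k_i),\qquad V^TJ_TV=\operatorname{diag}(1+k_i).\tag{4}$$

Since $J_T$ is non-singular, $1+k_i\ne0$, and

$$V^{-1}(J_T^{-1}K)V=(V^TJ_TV)^{-1}(V^TKV)=\operatorname{diag}(\lambda_i),\qquad\lambda_i=\frac{k_i}{1+k_i}.\tag{5}$$

Thus $\rho=\max_i|\lambda_i|$. The identity we need is

$$1-\lambda_i^2=\frac{1+2k_i}{(1+k_i)^2}.\tag{6}$$

*Proposition 1:* $\rho<1$ if and only if $J_T+K\succ0$.

*Proof:* By (6) and (4) respectively, each condition says that $1+2k_i>0$ for all $i$. ■

### B. Correctness and Convergence

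In the new coordinates, the errors are

$$\mathbf m^{(t)}=V^{-1}(\boldsymbol\mu^{(t)}-\boldsymbol\mu),\qquad D^{(t)}=V^{-1}(\Sigma^{(t)}-\Sigma)V^{-T}.\tag{7}$$

Call an index $i$ *dominant* if $|\lambda_i|=\rho$. Call the start *generic* if $m_i^{(0)}\ne0$ for some dominant $i$, and $D^{(0)}_{ij}\neq0$ for some dominant $i,j$. Each requirement excludes only a proper linear subspace of initial errors.

The following is the main theorem of [1], together with its converse.

*Theorem 2:* Let $J=J_T-K$ be a graphical splitting of $J\succ0$. The stationary sampler converges if and only if $\rho<1$. In that case, for every start,

$$\|\boldsymbol\mu^{(t)}-\boldsymbol\mu\|=O(\rho^t),\qquad\|\Sigma^{(t)}-\Sigma\|_F=O(\rho^{2t}).$$

For every generic start these orders are exact, so $r_{\boldsymbol\mu}=r_\Sigma=-\ln\rho$.

*Proof:* If $\rho<1$, the sampler is defined by Proposition 1. Whenever it is defined, put $\mathbf y^{(t)}=V^{-1}(\mathbf x^{(t)}-\boldsymbol\mu)$. This vector has mean $\mathbf m^{(t)}$ and covariance $I+D^{(t)}$. Since $\mathbf h=J_T\boldsymbol\mu-K\boldsymbol\mu$, equation (1) reads

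$$J_TV\mathbf y^{(t+1)}=KV\mathbf y^{(t)}+\mathbf e^{(t+1)}.$$

Multiply by $V^T$ and divide row $i$ by $1+k_i$. By (4), $V^T\mathbf e^{(t+1)}$ has covariance $\operatorname{diag}(1+2k_i)$, so (6) gives

$$y_i^{(t+1)}=\lambda_i\,y_i^{(t)}+w_i,\qquad \mathbf w\sim\mathcal N\big(0,\operatorname{diag}(1-\lambda_i^2)\big),$$

with $\mathbf w$ independent of $\mathbf y^{(t)}$. Taking means and covariances, and using $\lambda_i^2+(1-\lambda_i^2)=1$ on the diagonal, we obtain

$$m_i^{(t+1)}=\lambda_i\,m_i^{(t)},\qquad D_{ij}^{(t+1)}=\lambda_i\lambda_j\,D_{ij}^{(t)}.\tag{8}$$

Every entry is therefore a geometric sequence, and the errors tend to zero for every start exactly when $\rho<1$. The entries of $\mathbf m^{(t)}$ are $O(\rho^t)$ and those of $D^{(t)}$ are $O(\rho^{2t})$. For a generic start, at least one entry of each has exactly that order. The fixed invertible maps in (7) change norms only by bounded factors, which completes the proof. ■

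The restriction to generic starts is not stated in [1], but it is necessary. If $0<\rho<1$ and the start is not generic, (8) shows that one of the two errors decays at a strictly faster rate. For example, the mean error vanishes identically when $\boldsymbol\mu^{(0)}=\boldsymbol\mu$.

### C. Ratios of Successive Errors

With definition (3), the formula $\tau_{\boldsymbol\mu}=\tau_\Sigma=-\ln\rho$ can fail even for a generic start. Take

$$J=\begin{bmatrix}1&-1\\-1&4\end{bmatrix},\qquad J_T=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad J_T^{-1}K=\begin{bmatrix}0&1\\ \tfrac14&0\end{bmatrix},$$

so that $\rho=\frac12$. Start from $\mathcal N(\boldsymbol\mu+\mathbf d,\ \Sigma+\mathbf d\mathbf d^T)$ with $\mathbf d=(0,1)^T$. By (5) and (8), the errors at time $t$ are $\mathbf d_t=(J_T^{-1}K)^t\mathbf d$ and $\mathbf d_t\mathbf d_t^T$. The norms $\|\mathbf d_t\|$ are $1,1,\frac14,\frac14,\frac1{16},\dots$. Hence $\tau_{\boldsymbol\mu}=\tau_\Sigma=0$, whereas $r_{\boldsymbol\mu}=r_\Sigma=\ln2$.

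Such period-two oscillation is the only obstruction. Let $E_\pm$ be the kernel of $J_T^{-1}K\mp\rho I$. One of these two spaces may be $\{0\}$.

*Proposition 3:* Let $0<\rho<1$. If $E_+$ and $E_-$ are orthogonal in the Euclidean inner product, then $\tau_{\boldsymbol\mu}=\tau_\Sigma=-\ln\rho$ for every generic start. Otherwise, $\tau_{\boldsymbol\mu}<-\ln\rho$ for almost every initial mean.

This is read off from (8) in the Appendix. If $K\succeq0$, as in the local construction of [1, Section III-C], then all $k_i\ge0$. Hence all $\lambda_i\in[0,1)$ and $E_-=\{0\}$, so the rate formula holds under both definitions. In the omitted case $\rho=0$, the first iterate is already an exact sample.

## IV. Convergence With Non-Stationary Graphical Splittings

Now let step $t$ use a splitting $J=J_{T_t}-K_t$, and let $\rho_t$ be the spectral radius of $J_{T_t}^{-1}K_t$. As in [1], the sequence of splittings does not depend on the samples. This includes the adaptive rule of [1], which is driven by a deterministic auxiliary problem. The next result contains [1, Theorem 6].

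*Theorem 4:* Let $\mathcal S$ be a finite collection of graphical splittings of $J\succ0$. The non-stationary sampler converges for every sequence from $\mathcal S$ if and only if the stationary sampler converges for each member of $\mathcal S$. In that case the errors

$$a_t=\|J^{1/2}(\boldsymbol\mu^{(t)}-\boldsymbol\mu)\|,\qquad b_t=\|J^{1/2}(\Sigma^{(t)}-\Sigma)J^{1/2}\|_F$$

satisfy

$$a_{t+1}\le\rho_t\,a_t,\qquad b_{t+1}\le\rho_t^2\,b_t.\tag{9}$$

*Proof:* Necessity follows by taking constant sequences. For sufficiency, analyze step $t$ in the coordinates of its own splitting. Since $V^{-1}=Q^TJ^{1/2}$ with $Q$ orthogonal, we have $\|\mathbf m^{(s)}\|=a_s$ and $\|D^{(s)}\|_F=b_s$ for all $s$, whichever splitting defines $V$. Thus the one-step relation (8) gives (9). By Theorem 2 and finiteness, the largest spectral radius $\bar\rho$ over $\mathcal S$ is less than one. Hence $a_t\le\bar\rho^{\,t}a_0\to0$ and $b_t\le\bar\rho^{\,2t}b_0\to0$. ■

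The non-stationary algorithm in [1] requires $J_{T_t}+K_t\succ0$ at each step. Under that convention necessity also holds sequence by sequence, since each splitting used gives a convergent stationary sampler by Proposition 1 and Theorem 2.

The covariance estimate [1, (29)] is of order $\bar\rho^{\,t}$. Ours is of order $\bar\rho^{\,2t}$, and a constant sequence shows that this is best possible. Inequality (9) also covers infinitely many splittings: it is enough that every $\rho_t<1$ and $\prod_t\rho_t=0$.

## V. Conclusion

In suitable coordinates, one step of subgraph perturbation sampling multiplies each coordinate by $\lambda_i$ and adds independent noise of variance $1-\lambda_i^2$. The validity of the noise, the correctness of the limit, and the convergence rates all follow from this description. The coordinates for different splittings differ only by orthogonal transformations, so the non-stationary theorem follows as well.

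## Appendix A

*Proof of Proposition 3:* Let $\mathbf v_i$ be the columns of $V$. By (5), they form an eigenbasis of $J_T^{-1}K$. By (7) and (8),

$$\boldsymbol\mu^{(t)}-\boldsymbol\mu=\sum_i\lambda_i^t\,m_i^{(0)}\mathbf v_i,\qquad\Sigma^{(t)}-\Sigma=\sum_{i,j}(\lambda_i\lambda_j)^tD^{(0)}_{ij}\,\mathbf v_i\mathbf v_j^T.$$

Put $\sigma=\rho$ for the mean and $\sigma=\rho^2$ for the covariance. Each error has the form

$$\sigma^t\big(u+(-1)^tu'+o(1)\big),$$

where $u$ collects the terms with ratio $\sigma$ and $u'$ those with ratio $-\sigma$. The $\mathbf v_i$ are linearly independent, as are the $\mathbf v_i\mathbf v_j^T$, so $u\pm u'\ne0$ for a generic start.

Let $c=\|u-u'\|/\|u+u'\|$, using the Frobenius norm for matrices. The ratio of successive error norms tends to $\sigma c$ along even $t$ and to $\sigma/c$ along odd $t$. Its limit superior is therefore at least $\sigma$, with equality exactly when $c=1$, that is, when $\langle u,u'\rangle=0$.

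Suppose $E_+\perp E_-$. For the mean, $u\in E_+$ and $u'\in E_-$, so $\langle u,u'\rangle=0$. For the covariance, let $\mathbf v_i\mathbf v_j^T$ occur in $u$ and $\mathbf v_p\mathbf v_q^T$ in $u'$. All four indices are dominant and $\lambda_i\lambda_j=-\lambda_p\lambda_q$, so $\lambda_i=-\lambda_p$ or $\lambda_j=-\lambda_q$. The inner product of the two terms is then $(\mathbf v_i^T\mathbf v_p)(\mathbf v_j^T\mathbf v_q)=0$. Thus both rates in (3) equal $-\ln\rho$.

If $E_+$ and $E_-$ are not orthogonal, then for the mean, $\langle u,u'\rangle$ is a nonzero polynomial in $\mathbf m^{(0)}$. It vanishes only on a set of measure zero, and outside that set $\tau_{\boldsymbol\mu}<-\ln\rho$. ■
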